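\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Probability Flow Matches Optimal Transport to Fifth Order:\\
Sharp Dimension-Free Bounds for Prior Correction in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Diffusion Model (DM) stopped at time $T$ ends at a law $p_T$ that differs from its Gaussian prior. Wang et al.\ correct this mismatch by an Optimal Transport (OT) map, and support the choice with a theorem stating that the probability flow on $[T,s]$ converges to that map as $s\to\infty$. We show that a gap remains in general, even for three data points, and determine its size. Let $\lambda_T^2$ be the terminal signal-to-noise ratio and $X$ the centred data. In every dimension and at every $T$, the $L_2$ distance between the limiting flow and the OT map is at most $90\lambda_T^5(\E|X|^{10})^{1/2}$. No density, convexity or bounded support is needed. We compute the leading term exactly from the commutators of the covariance with the third cumulant. Under a bound on the $q$-th moment, the optimal exponent in dimension at least three is $\min\{q/2,5\}$. For strongly log-concave data and related classes, the fifth-order bound holds per coordinate. We also raise the exponent governing convergence in $s$ from $1/15$ to $1$. The main tool is an identity that controls the distance from a monotone transport to the OT map by its curl.
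\end{abstract}

\section{Introduction}

Diffusion Models (DMs) \cite{ho,song} generate data by reversing a noising process. The process reaches its Gaussian equilibrium $p_\infty$ only in infinite time. A sampler started from $p_\infty$ at a finite time $T$ therefore starts from the wrong law, with visible effects in practice \cite{lin}.

Two canonical maps carry the terminal law $p_T$ exactly to $p_\infty$, and the inverse of either one removes the mismatch. The first is the probability flow $M^{T,s}$, continued to $s=\infty$. The second is the Optimal Transport (OT) map $\nabla u_T^{\to}$. Wang et al.\ \cite{wang} build a sampler on the second map. Their consistency theorem \cite[Theorem 3.11]{wang}, given in the setting of a finite data set, reads
\begin{equation}\label{eq:source}
\|\nabla u_T^{\to}-M^{T,s}\|_{L_2(p_T)}\le \mathrm{const}\cdot(\alpha_s/\alpha_T)^{1/15}\,\W(p_T,p_\infty)^{2/15}.
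\end{equation}
Here $\alpha_t\to0$ is the signal amplitude and the constant does not depend on $s$.

Inequality \eqref{eq:source} says that the two maps coincide in the limit. It rests on the premise that the flow of a finite data set is optimal on every finite time interval. The result cited for that premise assumes collinear data \cite[Propositions 2 and 4]{zhang}, and smooth laws with a non-optimal flow are known \cite{tanana,ls}. These works decide, in particular cases, whether the two maps are equal (Tab.~\ref{tab:prior}). To justify replacing one by the other, we need to know how far apart they are.

\begin{table}[ht]
\centering\small
\caption{Comparisons of the probability flow with the OT map.}\label{tab:prior}
\begin{tabular}{lll}
\toprule
Work & Data & Conclusion\\
\midrule
Khrulkov et al.\ \cite{khrulkov} & Gaussian & equal\\
Zhang et al.\ \cite{zhang} & finite, collinear & equal\\
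Lavenant and Santambrogio \cite{ls} & a smooth example & different, no rate\\
Wang et al.\ \cite{wang} & finite, flow taken to be optimal & rate $(\alpha_s/\alpha_T)^{1/15}$\\
This paper & finite second moment & rate $\alpha_s/\alpha_T$, plus a gap\\
 & finite tenth moment & gap $O(\lambda_T^5)$, exact leading term\\
\bottomrule
\end{tabular}
\end{table}

We answer this question sharply in terms of the terminal signal-to-noise ratio (SNR) $\lambda_T^2$. Our contributions are the following.

$\bullet$ We prove a version of \eqref{eq:source} for all data with a finite second moment, with explicit constants free of the dimension (Theorem~\ref{thm:main}). Its first term is linear in $\alpha_s/\alpha_T$ and in $\W(p_T,p_\infty)$. Its second term is $O(\lambda_T^5)$ when the tenth moment is finite. Theorem~\ref{thm:regular} gives a per-coordinate form for high-dimensional data.

$\bullet$ We identify the leading term of the difference between the two maps (Theorem~\ref{thm:exact}). The second term therefore cannot be dropped: the conclusion \eqref{eq:source} fails for three points in the plane. We also find the optimal exponent under every moment assumption (Theorem~\ref{thm:worst}).

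$\bullet$ We bound the distance between a monotone transport and the OT map by the curl of the transport, with the best constant (Proposition~\ref{prop:curl}). The bound is linear, so no powers of $\lambda_T$ are lost to a H\"older stability estimate.

All proofs are in the appendices.

\section{Preliminaries and Related Works}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $|\cdot|_\op$ for the operator norm, and $[P,Q]=PQ-QP$. For a symmetric $3$-tensor $\kappa$, the matrix $\kappa[z]$ has entries $\sum_k\kappa_{ijk}z_k$. The standard Gaussian measure on $\R^n$ is $\gamma$, with density $\varphi$. The $L_2(\gamma)$ norm is $\|\cdot\|_\gamma$, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. Jacobians are $(DF)_{ij}=\partial_jF_i$.

\subsection{Static Optimal Transport}

Let $\W(\rho_0,\rho_1)^2$ be the least value of $\E|Y_0-Y_1|^2$ over couplings of $\rho_0$ and $\rho_1$. For densities with finite second moments, the optimal coupling is unique and is induced by the gradient $\nabla u$ of a convex function \cite{brenier}. The OT maps in the two directions are inverse to each other almost everywhere. The Monge--Amp\`ere equation
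\begin{equation}\label{eq:MA}
\rho_0=(\rho_1\circ\nabla u)\det\nabla^2u
\end{equation}
holds $\rho_0$-almost everywhere \cite{mccann}. We use Caffarelli's theorem \cite{caffarelli,cp} in the following form. If $\rho_i=e^{-V_i}$ are smooth on $\R^n$, with $\nabla^2V_0\preceq aI$ and $\nabla^2V_1\succeq bI$ for some $a,b>0$, then $\nabla u$ is $\sqrt{a/b}$-Lipschitz.

\subsection{Diffusion Models and Probability Flow}

Throughout, $p_0$ is a law on $\R^n$ with finite second moment. The forward process is
\[
dx_t=-f(t)x_t\,dt+\sqrt{2f(t)}\,dW_t,\qquad x_0\sim p_0,
\]
where $f>0$ is continuous and $\int_0^\infty f=\infty$. Its equilibrium is $p_\infty=\gamma$. Put
\[
\alpha_t=e^{-\int_0^tf},\qquad \sigma_t=\sqrt{1-\alpha_t^2},\qquad \lambda_t=\alpha_t/\sigma_t .
\]
The marginal $p_t$ is the law of $\alpha_tx_0+\sigma_tZ$, with $Z\sim\gamma$ independent of $x_0$. The factor $\bar I(t)$ of \cite{wang} is $\alpha_t^{-1/2}$. We set
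\[
X=x_0-\E x_0,\qquad \Sigma=\E XX^\top,\qquad \kappa=\E X^{\otimes3}\ \text{(when it exists)}.
\]

The probability flow $M^{t,s}$ sends the position at time $t$ to the position at time $s$ along
\begin{equation}\label{eq:pf}
\dot x=-f(t)\bigl(x+\nabla\log p_t(x)\bigr).
\end{equation}
It pushes $p_t$ to $p_s$. As $s\to\infty$, $M^{T,s}$ converges in $L_2(p_T)$ to a diffeomorphism $M^{T,\infty}$, whose inverse we call $M^{\infty,T}$ (Lemma~\ref{lem:flow}). Let $\nabla u_T^{\to}$ be the OT map from $p_T$ to $p_\infty$ and $\nabla u_T^{\gets}$ its inverse. We study the two gaps
\[
\Delta_T^{\to}=\|M^{T,\infty}-\nabla u_T^{\to}\|_{L_2(p_T)},\qquad
\Delta_T^{\gets}=\sigma_T^{-1}\|M^{\infty,T}-\nabla u_T^{\gets}\|_{\gamma}.
\]

\subsection{Related Works}

\noindent\textbf{Optimality of the Flow.} The map $M^{\infty,T}$ is the heat flow map of Kim and Milman \cite{km}. Khrulkov et al.\ \cite{khrulkov} conjectured that it is optimal and observed very small errors numerically. Tanana \cite{tanana} and Lavenant and Santambrogio \cite{ls} gave counterexamples to the optimality of heat flow maps. We owe to these two papers the idea that non-commuting Hessians along a trajectory are the obstruction. Biroli and M\'ezard \cite{bm} recently compared the two transports in other respects. We know of no earlier sharp rate for the gap.

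\smallskip
\noindent\textbf{Stability and Large Noise.} Chen and Niles-Weed \cite{cnw} found the large-noise asymptotics of Wasserstein distances between smoothed measures. Manole et al.\ \cite{manole} proved Lipschitz stability of OT maps around a bi-Lipschitz one. Chewi, Eichinger and Pooladian \cite{cep} proved existence and near-Lipschitz stability of the heat flow map. These stability results compare two maps of the same kind. Our truncation step uses the argument of \cite{manole} and a Gr\"onwall comparison of the type used in \cite{cep}.

\smallskip
\noindent\textbf{Analytic Tools.} Integrating the logarithm of \eqref{eq:MA} by parts is Cordero-Erausquin's route to Gaussian inequalities \cite{cordero}. Kolesnikov \cite{kolesnikov} and Fang and Nolot \cite{fn} use it to compare two optimal maps. We apply it to an optimal and a non-optimal map with the same marginals. Our covariance estimates use Eldan's stochastic localization \cite{eldan}, in the Bayesian form of \cite{kp}.

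\section{Fifth-Order Consistency of Probability Flow and OT}

\subsection{Methodology}

We use the square root of the SNR as time. For $r\ge0$ let $Y_r=Z+rX$, with law $\mu_r$. The posterior of $X$ given $Y_r=y$ is the law of $X$ reweighted by $e^{r\langle X,y\rangle-r^2|X|^2/2}$. Denote its mean, covariance and third central moment by $m_r(y)$, $C_r(y)$ and $\kappa_r(y)$. In these variables \eqref{eq:pf} becomes
\begin{equation}\label{eq:F}
\partial_rF_r=m_r(F_r),\qquad F_0=\id,\qquad\text{and so}\qquad \partial_rDF_r=r\,C_r(F_r)\,DF_r .
\end{equation}

An OT map has a symmetric Jacobian. The Jacobian in \eqref{eq:F} would stay symmetric if the matrices $C_r(F_r(z))$ commuted. For small $r$ they are close to $\Sigma+r\kappa[z]$, so the first asymmetry is proportional to
\[
\int_0^\lambda\!\!\int_0^r r\tau(r-\tau)\,d\tau\,dr\;[\kappa[z],\Sigma]=\frac{\lambda^5}{30}[\kappa[z],\Sigma].
\]
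This explains the exponent five. The next statement converts a small asymmetry into a small distance from the OT map. For a positive definite matrix $N$, put $\Lambda(N)=\tr N-n-\log\det N\ge0$.

\begin{proposition}[Proof in Appendix~\ref{app:curl}]\label{prop:curl}
Let $F$ be a $C^1$ diffeomorphism of $\R^n$ such that $\mu=F_\#\gamma$ has finite second moment. Split $DF=S+A$ into symmetric and antisymmetric parts, and assume $S\succ0$ everywhere. Assume that the OT map $\nabla u$ from $\mu$ to $\gamma$ is locally Lipschitz, and set $P=\nabla^2u\circ F$. Then
\begin{equation}\label{eq:identity}
\frac12\|F^{-1}-\nabla u\|_{L_2(\mu)}^2+\int\Lambda(S^{1/2}PS^{1/2})\,d\gamma
=\int\log\frac{\det DF}{\det S}\,d\gamma
\le\frac12\|S^{-1/2}AS^{-1/2}\|_\gamma^2 .
\end{equation}
In particular $\|F^{-1}-\nabla u\|_{L_2(\mu)}\le\|S^{-1/2}AS^{-1/2}\|_\gamma$, and the constant $1$ is optimal for every $n\ge2$.
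\end{proposition}

The condition $S\succ0$ holds for $F_\lambda$ when $\lambda^2C_r\preceq I$ for all $r\le\lambda$. We reach general data by conditioning on $\lambda|X|\le1/2$ and estimating how far each of the two maps moves.

\subsection{Theoretical Analysis}

\noindent\textbf{Consistency for Arbitrary Data.} Our main result replaces \eqref{eq:source}.

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $p_0$ be any law on $\R^n$ with finite second moment, and put
\[
\Theta_T=\Bigl(\E\min\bigl\{|\lambda_TX|^2,\ |\lambda_TX|^{10}\bigr\}\Bigr)^{1/2}.
\]
For every $T>0$,
\begin{equation}\label{eq:main}
\Delta_T^{\to}\le\Delta_T^{\gets}\le90\,\Theta_T\le90\,\lambda_T^5\,\bigl(\E|X|^{10}\bigr)^{1/2}.
\end{equation}
For every $s\ge T$,
\begin{equation}\label{eq:horizon}
\begin{aligned}
\W(p_s,p_\infty)\le\|\nabla u_T^{\to}-M^{T,s}\|_{L_2(p_T)}
&\le\W(p_s,p_\infty)+\Delta_T^{\to}+\Delta_s^{\to}\\
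&\le\frac{\alpha_s}{\alpha_T}\W(p_T,p_\infty)+180\,\Theta_T .
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
Suppose, as in \cite{wang}, that the flow is optimal on every finite interval. Letting $s\to\infty$ in $\|M^{t,s}-\id\|_{L_2(p_t)}=\W(p_t,p_s)$ shows that $\Delta_t^{\to}=0$ for all $t$. Then \eqref{eq:horizon} gives
\[
\|\nabla u_T^{\to}-M^{T,s}\|_{L_2(p_T)}=\W(p_s,p_\infty)\le(\alpha_s/\alpha_T)\,\W(p_T,p_\infty).
\]
Thus both exponents and the constant in \eqref{eq:source} become $1$. Equality holds throughout when $p_0$ is a translate of $\gamma$.
\end{remark}

\noindent\textbf{High-Dimensional Data.} When $|X|$ is of order $\sqrt n$, the last bound in \eqref{eq:main} is of order $n^{5/2}\lambda_T^5$. For many laws this improves to $n^{1/2}\lambda_T^5$. Call $p_0$ \emph{$K$-regular} if
\[
C_r(y)\preceq KI\quad\text{and}\quad|\kappa_r(y)|^2\le4K^2\tr C_r(y)\qquad\text{for all }r\ge0,\ y\in\R^n .
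\]

\begin{theorem}[Proof in Appendix~\ref{app:regular}]\label{thm:regular}
If $p_0$ is $K$-regular, then for every $T>0$
\[
\Delta_T^{\to}\le\Delta_T^{\gets}\le2K^2\sqrt{\tr\Sigma}\;\lambda_T^5\le2\sqrt n\,(K\lambda_T^2)^{5/2}.
\]
The following laws are $K$-regular:
\begin{enumerate}
\item[(i)] laws supported in a ball of radius $\sqrt K$;
\item[(ii)] densities $e^{-V-h}$ with $V$ $a$-strongly convex and $h$ bounded, for $K=e^{\sup h-\inf h}/a$;
\item[(iii)] products of any number of $K$-regular laws.
\end{enumerate}
\end{theorem}

\noindent\textbf{The Exact Leading Term.} Take orthonormal coordinates in which $\Sigma=\mathrm{diag}(\nu_1,\dots,\nu_n)$. Define a vector field $w$ and a number $\mathfrak c\ge0$ by
\begin{equation}\label{eq:w}
w_i(z)=\frac1{180}\sum_{j,k}(\nu_j+\nu_k-2\nu_i)\,\kappa_{ijk}\,(z_jz_k-\delta_{jk}),\qquad
\mathfrak c^2=\frac1{5400}\sum_{i,j,k}(\nu_i-\nu_j)^2\kappa_{ijk}^2 .
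\end{equation}

\begin{theorem}[Proof in Appendix~\ref{app:exact}]\label{thm:exact}
If $\E|X|^{10}<\infty$, then as $T\to\infty$
\[
\lambda_T^{-5}\bigl(M^{\infty,T}-\nabla u_T^{\gets}\bigr)\to w\ \text{ in }L_2(\gamma),\qquad
\lambda_T^{-5}\Delta_T^{\to}\to\mathfrak c,\qquad\lambda_T^{-5}\Delta_T^{\gets}\to\mathfrak c .
\]
\end{theorem}

\begin{remark}
The constant $\mathfrak c$ vanishes exactly when $\Sigma$ commutes with every $\kappa[z]$. For all other data with a finite tenth moment, the gap has exact order $\lambda_T^5$. For $f\equiv1$ this is $e^{-5T}$.
\end{remark}

\noindent\textbf{The Role of the Tenth Moment.} With fewer moments, rare distant clusters slow the worst-case rate. Theorem~\ref{thm:main} still gives the right exponent.

\begin{theorem}[Proof in Appendix~\ref{app:worst}]\label{thm:worst}
Let $n\ge3$ and $q\ge2$. Let $\mathcal E_q(T)$ be the supremum of $\Delta_T^{\to}$ over all $p_0$ with $\E|X|^q\le1$. There is $c_q>0$, depending only on $q$, such that whenever $\lambda_T\le c_q$,
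\begin{align*}
c_q\lambda_T^5&\le\mathcal E_q(T)\le90\lambda_T^5&&\text{if }q\ge10,\\
c_q\Bigl(\frac{\lambda_T}{\log(1/\lambda_T)}\Bigr)^{q/2}&\le\mathcal E_q(T)\le90\lambda_T^{q/2}&&\text{if }2\le q<10 .
\end{align*}
The same holds for $\Delta_T^{\gets}$. The lower bounds use laws with at most four atoms.
\end{theorem}

\subsection{Application to Accelerated Generation}

The sampler of \cite{wang} applies an OT map to a Gaussian seed and then reverses the diffusion from time $T$ to a small time $\varepsilon$. With the exact OT map and the exact flow, it is the map $M^{T,\varepsilon}\circ\nabla u_T^{\gets}$. It has the same output law as the infinite-time sampler $M^{\infty,\varepsilon}$. Our bounds compare the two seed by seed.

\begin{corollary}[Proof in Appendix~\ref{app:regular}]\label{cor:sampler}
For $0<\varepsilon\le T$ we have $M^{T,\varepsilon}\circ\nabla u_T^{\gets}=M^{\infty,\varepsilon}\circ\Psi_T$, where $\Psi_T$ preserves $\gamma$ and $\|\Psi_T-\id\|_\gamma=\Delta_T^{\to}\le90\,\Theta_T$. If $p_0$ is $K^{-1}$-strongly log-concave, then
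\[
n^{-1/2}\,\|M^{T,\varepsilon}\circ\nabla u_T^{\gets}-M^{\infty,\varepsilon}\|_\gamma\le2\max\{1,\sqrt K\}\,(K\lambda_T^2)^{5/2}.
\]
\end{corollary}

In the latter case, a terminal SNR of order $\delta^{2/5}$ gives a root mean square deviation of at most $\delta$ per coordinate, whatever $n$ and $\varepsilon$ are.

\subsection{Extended Discussion}

Our results concern the exact score and the exact OT map between $p_\infty$ and $p_T$. They do not cover the error of replacing $p_T$ by a finite sample, as the semi-discrete algorithm of \cite{wang} does. We have not optimized the constant $90$. When $\mathfrak c=0$, as for whitened or centrally symmetric data, Theorem~\ref{thm:exact} gives $o(\lambda_T^5)$ and leaves the exact order open.

\section{Examples}\label{sec:examples}

The examples below are exact computations.

\subsection{Three Data Points}

Let $X_\triangle$ be uniform on $(2,0)$, $(-1,1)$ and $(-1,-1)$. It is centred, and
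\[
\Sigma=\mathrm{diag}(2,\tfrac23),\qquad\kappa_{111}=2,\qquad\kappa_{122}=-\tfrac23,\qquad\kappa_{112}=\kappa_{222}=0 .
\]
The sum defining $\mathfrak c^2$ equals $2\cdot\frac{16}9\cdot\frac49=\frac{128}{81}$. Theorem~\ref{thm:exact} gives
\[
\lim_{s\to\infty}\|\nabla u_T^{\to}-M^{T,s}\|_{L_2(p_T)}=\Bigl(\frac4{135\sqrt3}+o(1)\Bigr)\lambda_T^5\qquad(T\to\infty).
\]
For every large $T$ this limit is positive, so \eqref{eq:source} holds with no constant. The theorem in \cite{wang} refers to an Assumption C.13, stated in an appendix that is absent from the version we consulted. Any hypothesis under which \eqref{eq:source} holds for large $T$ must exclude this data set, and every finite data set with $\mathfrak c>0$.

\subsection{Dependence on the Dimension}

Let $X\in\R^{2k}$ consist of $k$ independent copies of $X_\triangle$. This law is $4$-regular, with $\tr\Sigma=8k/3$. Both maps act block by block, so each gap is $\sqrt k$ times its planar value. It is therefore at least $\sqrt k\,\lambda_T^5/100$ once $\lambda_T$ is below a threshold independent of $k$. Hence Theorem~\ref{thm:regular} is sharp in $n$ and $\lambda_T$ simultaneously, up to a universal factor.

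\section{Conclusion}

The OT correction of the prior is in general different from the tail of the probability flow. The two agree up to an error of fifth order in $\lambda_T$, with universal constants, for all data with a finite tenth moment. Neither the order nor the moment threshold of this bound can be improved. It would be interesting to know whether the per-coordinate bound holds for all log-concave data, with $K$ a constant multiple of $|\Sigma|_\op$.

\appendix

\section{Auxiliary Results}

In this appendix $X$ is any square-integrable random vector, with covariance $\Sigma$. It need not be centred. Let $B_\lambda$ be the OT map from $\gamma$ to $\mu_\lambda$, and $\nabla u_\lambda$ its inverse. Define
\[
U_\lambda=\nabla u_\lambda\circ F_\lambda,\qquad
\Delta^{\to}(\lambda)=\|U_\lambda-\id\|_\gamma,\qquad
\Delta^{\gets}(\lambda)=\|F_\lambda-B_\lambda\|_\gamma .
\]
Adding a constant $b$ to $X$ adds $\lambda b$ to both $F_\lambda$ and $B_\lambda$. Rescaling $X$ rescales the time in \eqref{eq:F}. So the two gaps depend only on the law of $\lambda X$ up to translation.

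\subsection{The Normalized Flow}

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(a)] Equation \eqref{eq:F} defines $C^1$ diffeomorphisms $F_r$ for $r\ge0$. Both $F_r(z)$ and $DF_r(z)$ are continuous in $(r,z)$. Moreover $(F_r)_\#\gamma=\mu_r$ and $\|F_r-\id\|_\gamma\le r\|X\|_2$.
\item[(b)] The maps $F_\lambda^{-1}$ and $\nabla u_\lambda$ are $1$-Lipschitz.
\item[(c)] $U_\lambda$ preserves $\gamma$, and $\Delta^{\to}(\lambda)\le\Delta^{\gets}(\lambda)=\|F_\lambda\circ U_\lambda-F_\lambda\|_\gamma\le2\lambda\|X\|_2$.
\item[(d)] For $X=x_0-\E x_0$, the limit $M^{T,\infty}$ exists in $L_2(p_T)$, and
\[
M^{\infty,T}=\alpha_T\E x_0+\sigma_TF_{\lambda_T},\qquad\nabla u_T^{\gets}=\alpha_T\E x_0+\sigma_TB_{\lambda_T}.
\]
Hence $\Delta_T^{\to}=\Delta^{\to}(\lambda_T)$ and $\Delta_T^{\gets}=\Delta^{\gets}(\lambda_T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The posterior weight is at most $e^{|y|^2/2}$. By dominated convergence, $m_r(y)$ and $C_r(y)$ are continuous on $[0,\infty)\times\R^n$, and $Dm_r=rC_r\succeq0$. The density $\rho_r(y)=\E\varphi(y-rX)$ of $\mu_r$ satisfies
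\begin{equation}\label{eq:tweedie}
\partial_r\rho_r=-\dv(\rho_rm_r),\qquad\nabla\log\rho_r=rm_r-y,\qquad-\nabla^2\log\rho_r=I-r^2C_r .
\end{equation}

(a), (b). Solutions of \eqref{eq:F} exist locally, are unique, and depend in a $C^1$ way on the starting point. For $\xi=|y-rX|^2$, Chebyshev's association inequality gives $\E[\xi e^{-\xi/2}]\le\E\xi\;\E e^{-\xi/2}$. Hence $|y-rm_r(y)|\le|y|+r\|X\|_2$. The velocity thus grows at most linearly on compact subintervals of $(0,\infty)$, and solutions extend to all $r$.

Since $m_r$ is monotone, the distance between two solutions is nondecreasing in $r$. The backward solution from $(\lambda,y)$ therefore stays within $|y-F_\lambda(0)|$ of $F_r(0)$, and it reaches $r=0$. So $F_\lambda$ is a diffeomorphism with a $1$-Lipschitz inverse.

By \eqref{eq:tweedie}, $\rho_r(F_r)\det DF_r$ is constant in $r$, which gives $(F_r)_\#\gamma=\mu_r$. Then $\|\partial_rF_r\|_\gamma=\|m_r(Y_r)\|_2\le\|X\|_2$. Caffarelli's theorem and $-\nabla^2\log\rho_\lambda\preceq I$ show that $\nabla u_\lambda$ is $1$-Lipschitz.

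(c). The map $U_\lambda$ preserves $\gamma$ by (a), and $B_\lambda\circ U_\lambda=F_\lambda$ almost everywhere. This gives the equality. The first inequality holds because $F_\lambda$ expands distances. The last follows from (a) and $\|B_\lambda-\id\|_\gamma=\W(\gamma,\mu_\lambda)\le\lambda\|X\|_2$.

(d). We have $\dot\alpha=-f\alpha$, $\dot\sigma=f/\sigma-f\sigma$ and $\dot\lambda=-f\lambda/\sigma^2$. Substitute $x=\alpha_t\E x_0+\sigma_ty$ in \eqref{eq:pf} and use \eqref{eq:tweedie}. The result is $\dot y=\dot\lambda_t\,m_{\lambda_t}(y)$. So the trajectories of \eqref{eq:pf} are $t\mapsto\alpha_t\E x_0+\sigma_tF_{\lambda_t}(z)$. As $t\to\infty$ they converge to $z$, pointwise and in $L_2(\gamma)$. The formula for $\nabla u_T^{\gets}$ holds because its right side is the gradient of a convex function and pushes $\gamma$ to $p_T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curl}}\label{app:curl}

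The map $U=\nabla u\circ F$ is locally Lipschitz and preserves $\gamma$. Put $v=U-\id\in L_2(\gamma)$, so that $\|v\|_\gamma=\|F^{-1}-\nabla u\|_{L_2(\mu)}$.

Let $\pm\mathrm i b_j$ be the pairs of nonzero eigenvalues of the antisymmetric matrix $\widetilde A=S^{-1/2}AS^{-1/2}$. Then $\det DF=\det S\cdot\prod_j(1+b_j^2)$, and
\begin{equation}\label{eq:logdet}
0\le\log\frac{\det DF}{\det S}\le\sum_jb_j^2=\frac12|\widetilde A|^2 .
\end{equation}

Combine \eqref{eq:MA} with the change of variables for $F$. Almost everywhere, $P\succ0$ and $\varphi(z)=\varphi(U(z))\det P\det DF$. Taking logarithms,
\[
\log\det(PS)+\log\frac{\det DF}{\det S}=\frac{|U|^2-|z|^2}2=\frac12|v|^2+\langle z,v\rangle .
\]
Next, $DU=P(S+A)$. Since $P$ is symmetric, $\tr(PA)=0$, and so $\dv v=\tr(PS)-n$. Subtracting this from the last display gives, almost everywhere,
\begin{equation}\label{eq:pointwise}
\frac12|v|^2+\Lambda(S^{1/2}PS^{1/2})+\bigl(\langle z,v\rangle-\dv v\bigr)=\log\frac{\det DF}{\det S}.
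\end{equation}

Take cutoffs $0\le\chi_R\uparrow1$ in $C_c^\infty$ with $\sup|\nabla\chi_R|\to0$, and integrate \eqref{eq:pointwise} against $\chi_R\,d\gamma$. The bracket contributes $\int\langle\nabla\chi_R,v\rangle\,d\gamma$, which tends to $0$. The other three terms are nonnegative. Monotone convergence gives the equality in \eqref{eq:identity}, and \eqref{eq:logdet} gives the inequality.

For optimality, let $F$ rotate a coordinate plane by a small angle $\theta$. Then $\nabla u=\id$, $\|v\|_\gamma^2=4(1-\cos\theta)$ and $|\widetilde A|^2=2\tan^2\theta$. The ratio tends to $1$ as $\theta\to0$. \qed

\subsection{The Curl of the Flow}

\begin{lemma}\label{lem:core}
Suppose that $\lambda^2K\le1$, and that on $[0,\lambda]\times\R^n$ we have $C_r(y)\preceq KI$ and $\kappa_r(y)$ is bounded. Let $(a,b)$ be $(\infty,2)$ or $(5,\frac{10}3)$, and set
\[
H_1=\sup_{r\le\lambda}\bigl\||C_r(Y_r)|_\op\bigr\|_a,\qquad
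H_2=\sqrt{b-1}\,\sup_{r\le\lambda}\|\kappa_r(Y_r)\|_b+\lambda\sup_{r\le\lambda}\|C_r(Y_r)^2\|_b .
\]
Split $DF_r=S_r+A_r$ into symmetric and antisymmetric parts. Then $|DF_\lambda|_\op\le\sqrt e$, $S_\lambda\succeq0.85\,I$, and
\[
\|A_\lambda\|_\gamma\le\frac{2\sqrt e}{15}H_1H_2\lambda^5,\qquad\Delta^{\gets}(\lambda)\le\frac12H_1H_2\lambda^5 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: fluctuation of the covariance.} Let $\theta_t=tX+W_t$, with $W$ a Brownian motion independent of $X$. The law of $X$ given this path up to time $t$ is the posterior at $r=\sqrt t$ and $y=\theta_t/\sqrt t$, and this $y$ has law $\mu_r$. Write $\widehat C_t$ and $\widehat\kappa_t$ for its covariance and third central moment. The covariance equation of stochastic localization \cite{eldan,kp} states that
\[
\widehat C_t=\Sigma+N_t-\int_0^t\widehat C_\tau^{\,2}\,d\tau,\qquad N_t=\int_0^t\widehat\kappa_\tau[d\widetilde W_\tau],
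\]
where $\widetilde W$ is the innovation Brownian motion. By It\^o's formula and H\"older's inequality,
\[
\frac d{dt}\E|N_t|^b\le\frac{b(b-1)}2\|N_t\|_b^{b-2}\|\widehat\kappa_t\|_b^2 .
\]
Hence $\|N_t\|_b^2\le(b-1)\int_0^t\|\widehat\kappa_\tau\|_b^2\,d\tau$. At $t=r^2$ we obtain
\begin{equation}\label{eq:fluct}
\|C_r(Y_r)-\Sigma\|_b\le H_2\,r\qquad(0\le r\le\lambda).
\end{equation}

\emph{Step 2: estimates along one trajectory.} Fix $z$, and write
\[
J_r=DF_r(z),\quad\mathsf C_r=C_r(F_r(z)),\quad R_r=\mathsf C_r-\Sigma,\quad E_r=e^{r^2\Sigma/2},\quad k_r=e^{Kr^2/2}.
\]
From $\dot J_r=r\mathsf C_rJ_r$ we get $|J_r|_\op\le k_r\le\sqrt e$ and $|J_r-I|_\op\le k_r-1$. Therefore
\[
\Bigl|J_\lambda-I-\int_0^\lambda r\mathsf C_r\,dr\Bigr|_\op\le\int_0^\lambda rK(k_r-1)\,dr\le\sqrt e-\tfrac32<0.15 .
\]
Since $\mathsf C_r\succeq0$, it follows that $S_\lambda\succeq0.85\,I$.

Duhamel's formula gives the first identity below. The second is the antisymmetric part of $\dot J_r=r\mathsf C_rJ_r$, rewritten using $[\Sigma,E_r]=0$:
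\begin{align}
J_r-E_r&=\int_0^r\tau E_rE_\tau^{-1}R_\tau J_\tau\,d\tau,\label{eq:duhamel}\\
\dot A_r&=\frac r2(\mathsf C_rA_r+A_r\mathsf C_r)+\frac r2\Bigl([R_r,S_r-I]+[\Sigma,S_r-E_r]\Bigr).\label{eq:curlode}
\end{align}
We have $|S_r-I|_\op\le k_r\int_0^r\tau|\mathsf C_\tau|_\op\,d\tau$. Since $\Sigma=C_0\preceq KI$, \eqref{eq:duhamel} gives $|S_r-E_r|\le k_r\int_0^r\tau|R_\tau|\,d\tau$. Also $|[\Sigma,Q]|\le|\Sigma|_\op|Q|$ for every matrix $Q$, as one sees by diagonalizing $\Sigma\succeq0$. Gr\"onwall's inequality applied to \eqref{eq:curlode} yields
\[
|A_\lambda|\le\sqrt e\int_0^\lambda\!\!\int_0^r r\tau\Bigl(|R_r|\,|\mathsf C_\tau|_\op+\tfrac12|\Sigma|_\op|R_\tau|\Bigr)d\tau\,dr .
\]

\emph{Step 3: integration.} Let $z\sim\gamma$. Then $F_r(z)$ has the law of $Y_r$. We use Minkowski's inequality, H\"older's inequality with $1/a+1/b=1/2$, the bound \eqref{eq:fluct}, and $|\Sigma|_\op\le H_1$. They give
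\[
\|A_\lambda\|_\gamma\le\sqrt e\,H_1H_2\int_0^\lambda\!\!\int_0^r r\tau\Bigl(r+\frac\tau2\Bigr)d\tau\,dr=\frac{2\sqrt e}{15}H_1H_2\lambda^5 .
\]
Proposition~\ref{prop:curl} applies by Lemma~\ref{lem:flow}(b), so $\Delta^{\to}(\lambda)\le\|A_\lambda\|_\gamma/0.85$. By Lemma~\ref{lem:flow}(c), $\Delta^{\gets}(\lambda)\le\sqrt e\,\Delta^{\to}(\lambda)$. Finally $2e/(15\cdot0.85)<1/2$.
\end{proof}

We will bound the second term of $H_2$ by the elementary inequality
\begin{equation}\label{eq:Csq}
\lambda|C^2|\le|C|_\op\sqrt{\tr C}\qquad\text{for }0\preceq C\preceq\lambda^{-2}I .
\end{equation}

\subsection{Truncation}

\begin{lemma}\label{lem:trunc}
Fix $\lambda>0$. Let $\mathcal B=\{\lambda|X|>1/2\}$ and $\eta^2=\E[|\lambda X|^2\mathbf 1_{\mathcal B}]$. Suppose $\mathbb P(\mathcal B)<1$, and let $X'$ have the law of $X$ conditioned on $\mathcal B^c$. Mark the objects built from $X'$ with a prime. Then
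\begin{gather}
\|A_\lambda'\|_\gamma\le4\lambda^5\|X'\|_{10}^5,\qquad\|F_\lambda'-B_\lambda'\|_\gamma\le7\lambda^5\|X'\|_{10}^5,\label{eq:good}\\
\|F_\lambda-F_\lambda'\|_\gamma+\|B_\lambda-B_\lambda'\|_\gamma\le5\eta .\label{eq:bad}
\end{gather}
\end{lemma}

\begin{proof}
Since $|X'|\le1/(2\lambda)$, Lemma~\ref{lem:core} applies to $X'$ with $K=1/(4\lambda^2)$. Take $(a,b)=(5,\frac{10}3)$ and put $\ell=\|X'\|_{10}$. At the point $Y_r'$ we have
\[
\tr C_r'\le\E\bigl[|X'|^2\,\big|\,Y_r'\bigr],\qquad
|\kappa_r'|\le\E\bigl[|X'-m_r'|^3\,\big|\,Y_r'\bigr],\qquad
\lambda|(C_r')^2|\le(\tr C_r')^{3/2}.
\]
Conditional Jensen gives $H_1\le\ell^2$ and $H_2\le\sqrt{7/3}\,(2\ell)^3+\ell^3\le14\ell^3$. This proves \eqref{eq:good}.

\emph{The flows.} By Bayes' rule, $\E[(X-m_r'(Y_r))\mathbf 1_{\mathcal B^c}\mid Y_r]=0$. Hence
\[
m_r(Y_r)-m_r'(Y_r)=\E\bigl[(X-m_r'(Y_r))\mathbf 1_{\mathcal B}\,\big|\,Y_r\bigr].
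\]
On $\mathcal B$ we have $|m_r'|\le1/(2\lambda)\le|X|$, so the right side has $L_2$ norm at most $2\eta/\lambda$. Now
\[
\partial_r(F_r-F_r')=(m_r-m_r')(F_r)+\bigl(m_r'(F_r)-m_r'(F_r')\bigr),
\]
and $m_r'$ is $r/(4\lambda^2)$-Lipschitz. Gr\"onwall's inequality gives $\|F_\lambda-F_\lambda'\|_\gamma\le2e^{1/8}\eta$.

\emph{The OT maps.} On $\mathcal B$, replace $X$ by an independent copy of $X'$. This coupling shows that $\W(\mu_\lambda,\mu_\lambda')\le2\eta$. By \eqref{eq:tweedie}, $\frac34I\preceq-\nabla^2\log\rho_\lambda'\preceq I$. Caffarelli's theorem, applied in both directions, gives $\beta^{-1}I\preceq\nabla^2u_\lambda'\preceq I$ with $\beta=2/\sqrt3$.

We now follow \cite{manole}. Let $\Gamma(z,y)=u_\lambda'(y)+(u_\lambda')^*(z)-\langle z,y\rangle$, where $*$ is the Legendre transform. The Hessian bounds imply
\[
\frac1{2\beta}|y-B_\lambda'(z)|^2\le\Gamma(z,y)\le\frac12|y-B_\lambda'(z)|^2 .
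\]
Among couplings $(z,y)$ of $\gamma$ and $\mu_\lambda$, the mean of $\Gamma$ is least for $y=B_\lambda(z)$. Compare this with a coupling in which $(B_\lambda'(z),y)$ is optimal for $\mu_\lambda'$ and $\mu_\lambda$. We get
\[
\|B_\lambda-B_\lambda'\|_\gamma\le\sqrt\beta\,\W(\mu_\lambda,\mu_\lambda')\le2\sqrt\beta\,\eta .
\]
Since $2e^{1/8}+2\sqrt\beta<5$, \eqref{eq:bad} follows.
\end{proof}

\section{Proofs of the Main Results}

We write $\lambda=\lambda_T$ and use Lemma~\ref{lem:flow}(d) throughout. The inequality $\Delta_T^{\to}\le\Delta_T^{\gets}$ is part of Lemma~\ref{lem:flow}(c).

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\psi(t)=\min\{t^2,t^{10}\}$, so that $\Theta_T^2=\E\psi(\lambda|X|)$. For $t>1/2$ we have $t^2\le2^8\psi(t)$. Hence $\eta\le16\,\Theta_T$, in the notation of Lemma~\ref{lem:trunc}.

If $\mathbb P(\mathcal B)=1$, Lemma~\ref{lem:flow}(c) gives $\Delta_T^{\gets}\le2\eta\le32\,\Theta_T$. Otherwise, since $\psi$ is increasing,
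\[
\lambda^{10}\,\E|X'|^{10}=\E\bigl[\psi(\lambda|X|)\,\big|\,\lambda|X|\le1/2\bigr]\le\Theta_T^2 .
\]
Lemma~\ref{lem:trunc} then gives $\Delta_T^{\gets}\le7\Theta_T+5\eta\le87\,\Theta_T$. This proves \eqref{eq:main}.

Under $p_T$, the pair $(\nabla u_T^{\to},M^{T,s})$ is a coupling of $p_\infty$ and $p_s$. This gives the lower bound in \eqref{eq:horizon}. Since $M^{T,\infty}=M^{s,\infty}\circ M^{T,s}$,
\[
\|\nabla u_T^{\to}-M^{T,s}\|_{L_2(p_T)}\le\Delta_T^{\to}+\|M^{s,\infty}-\id\|_{L_2(p_s)}\le\Delta_T^{\to}+\Delta_s^{\to}+\W(p_s,p_\infty).
\]
For two solutions of the forward equation driven by the same noise, the distance shrinks by the factor $\alpha_s/\alpha_T$ between times $T$ and $s$. So $\W(p_s,p_\infty)\le(\alpha_s/\alpha_T)\W(p_T,p_\infty)$. Together with $\Theta_s\le\Theta_T$, this proves \eqref{eq:horizon}. \qed

\subsection{Proofs of Theorem~\ref{thm:regular} and Corollary~\ref{cor:sampler}}\label{app:regular}

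If $\lambda^2K>1$, Lemma~\ref{lem:flow}(c) gives $\Delta_T^{\gets}\le2\lambda\sqrt{\tr\Sigma}\le2K^2\lambda^5\sqrt{\tr\Sigma}$. If $\lambda^2K\le1$, apply Lemma~\ref{lem:core} with $(a,b)=(\infty,2)$. Here $H_1\le K$. By \eqref{eq:Csq} and $\E\tr C_r(Y_r)\le\tr\Sigma$, we have $H_2\le3K\sqrt{\tr\Sigma}$. The bound follows, and $\tr\Sigma\le nK$.

To check the examples, fix a posterior. Let $\bar X$ be its centred variable, $C$ its covariance and $\bar\kappa=\E\bar X^{\otimes3}$.

(i) We have $\tr C\le K$ and $|\bar X|\le2\sqrt K$. So $|\bar\kappa|\le\E|\bar X|^3\le2\sqrt K\tr C\le2K\sqrt{\tr C}$.

(ii) The posterior has the same form as the prior, with the same $a$ and $h$. By the Brascamp--Lieb inequality and the bounded perturbation lemma \cite{bgl}, it satisfies the Poincar\'e inequality $\operatorname{Var}g\le K\,\E|\nabla g|^2$. Linear $g$ give $C\preceq KI$. For $Q=\bar\kappa[e_k]$, with $e_k$ a basis vector, an argument from \cite{eldan} gives
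\[
|Q|^2=\Cov\bigl(\bar X_k,\langle Q\bar X,\bar X\rangle\bigr)\le\sqrt{C_{kk}}\,\bigl(4K\,\E|Q\bar X|^2\bigr)^{1/2}\le2K\sqrt{C_{kk}}\,|Q| .
\]
Summing $|Q|^2\le4K^2C_{kk}$ over $k$ proves the claim.

(iii) The posterior of a product is a product, so $C$ and $\bar\kappa$ are block diagonal.

For the corollary, take $\Psi_T=M^{T,\infty}\circ\nabla u_T^{\gets}$. It preserves $\gamma$, and the substitution $z=\nabla u_T^{\to}(x)$ gives $\|\Psi_T-\id\|_\gamma=\Delta_T^{\to}$. For $K^{-1}$-strongly log-concave data, the Brascamp--Lieb inequality gives $C_r\preceq K(1+Kr^2)^{-1}I$. By \eqref{eq:F}, $F_r$ is $\sqrt{1+Kr^2}$-Lipschitz. Hence $M^{\infty,\varepsilon}$ has Lipschitz constant at most $\sqrt{\sigma_\varepsilon^2+K\alpha_\varepsilon^2}\le\max\{1,\sqrt K\}$. Now apply Theorem~\ref{thm:regular}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\lambda\to0$, and let $X'$ be the truncation of Lemma~\ref{lem:trunc}, which depends on $\lambda$. Its covariance $\Sigma'$ and third central moment $\kappa'$ converge to $\Sigma$ and $\kappa$. Also $\|X'\|_{10}\le\|X\|_{10}$, and
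\begin{equation}\label{eq:eta}
\eta^2\le2^8\lambda^{10}\,\E\bigl[|X|^{10}\mathbf 1_{\mathcal B}\bigr]=o(\lambda^{10}).
\end{equation}
Below, the matrices $J,S,A,R,E,P$ are those built from $X'$.

\emph{Step 1: the leading curl.} In this step, $O(\cdot)$ is uniform over small $\lambda$, over $r\le\lambda$, and over $y,z$ in a fixed compact set. Since $r|X'|\le1/2$, the posterior weight equals $1+r\langle X',y\rangle+O(r^2|X'|^2)$. The fourth moments of $X'$ are bounded, so
\[
m_r'(y)=O(1),\qquad C_r'(y)=\Sigma'+r\kappa'[y]+O(r^2).
\]
The bound $|m_r'|\le1/(2\lambda)$ gives $|F_r'(z)-z|\le1/2$. So the trajectory stays in a compact set, and then $F_r'(z)=z+O(r)$. With \eqref{eq:duhamel} we obtain
\[
R_r=r\kappa'[z]+O(r^2),\qquad J_r-E_r=\frac{r^3}3\kappa'[z]+O(r^4),\qquad J_r-I=\frac{r^2}2\Sigma'+O(r^3).
\]
The last term of \eqref{eq:curlode} is therefore $\frac{r^4}2\bigl(\frac12-\frac13\bigr)[\kappa'[z],\Sigma']+O(r^5)$. It follows that $A_r=O(r^5)$, so the first term of \eqref{eq:curlode} is $O(r^6)$. Integrating,
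\begin{equation}\label{eq:Omega}
J_\lambda\to I\quad\text{and}\quad\lambda^{-5}A_\lambda(z)\to\Omega(z):=\frac1{60}[\kappa[z],\Sigma]\qquad\text{locally uniformly.}
\end{equation}

\emph{Step 2: compactness.} Put $w_\lambda=\lambda^{-5}(U_\lambda'-\id)$, and drop the index $\lambda$ from the matrices. We have $P\preceq I$ and $0.85\,I\preceq S\preceq\sqrt e\,I$. So the eigenvalues of $S^{1/2}PS^{1/2}$ lie in $(0,2]$, where $x-1-\log x\ge(x-1)^2/8$.

By \eqref{eq:good}, the right side of \eqref{eq:identity} for $F_\lambda'$ is $O(\lambda^{10})$. Hence $\|w_\lambda\|_\gamma=O(1)$, and the symmetric matrix $Q=P-S^{-1}$ satisfies $\|Q\|_\gamma=O(\lambda^5)$. From $DU_\lambda'=PJ$ we get
\[
\lambda^5Dw_\lambda=Q+Q(J-I)+S^{-1}A .
\]
Thus $(w_\lambda)$ is bounded in the Gaussian Sobolev space $H^1(\gamma)$. By \eqref{eq:Omega}, the antisymmetric part of $Dw_\lambda$ converges to $\Omega$ in $L_2$ on compact sets. The embedding of $H^1(\gamma)$ in $L_2(\gamma)$ is compact, as the Hermite expansion shows. So $(w_\lambda)$ is precompact in $L_2(\gamma)$. Every limit point $\widetilde w$ lies in $H^1(\gamma)$, and $D\widetilde w$ has antisymmetric part $\Omega$.

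\emph{Step 3: identification of the limit.} Write $\dv_\gamma v=\dv v-\langle z,v\rangle$. Since $U_\lambda'$ preserves $\gamma$, every $h\in C_c^\infty$ satisfies
\[
0=\int(h\circ U_\lambda'-h)\,d\gamma=\lambda^5\int\langle\nabla h,w_\lambda\rangle\,d\gamma+O(\lambda^{10}).
\]
Hence $\dv_\gamma\widetilde w=0$.

The field $w$ of \eqref{eq:w} has the same two properties. To see this, put $a_{ijk}=(\nu_j+\nu_k-2\nu_i)\kappa_{ijk}/180$. Then
\[
\tfrac12(\partial_jw_i-\partial_iw_j)=\sum_k(a_{ijk}-a_{jik})z_k=\frac{\nu_j-\nu_i}{60}\sum_k\kappa_{ijk}z_k=\Omega_{ij}(z).
\]
Moreover
\[
-\dv_\gamma w=\sum_{i,j,k}a_{ijk}\,(z_iz_jz_k-\delta_{jk}z_i-\delta_{ik}z_j-\delta_{ij}z_k)=0,
\]
because the bracket is symmetric in $i,j,k$ and $a_{ijk}+a_{jki}+a_{kij}=0$.

So $v=\widetilde w-w$ has a symmetric Jacobian and $\dv_\gamma v=0$. For any field in $H^1(\gamma)$, Gaussian integration by parts gives
\[
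\|\dv_\gamma v\|_\gamma^2=\|v\|_\gamma^2+\int\tr\bigl((Dv)^2\bigr)\,d\gamma .
\]
Here both terms on the right are nonnegative, so $v=0$. Therefore $w_\lambda\to w$ in $L_2(\gamma)$.

Finally, $\|w\|_\gamma^2=2\sum a_{ijk}^2$. The cyclic sum of $(\nu_j+\nu_k-2\nu_i)^2$ is three times the cyclic sum of $(\nu_i-\nu_j)^2$. Since $\kappa$ is symmetric and $6/180^2=1/5400$, we get $\|w\|_\gamma=\mathfrak c$.

\emph{Step 4: return to the two maps.} We use the following fact twice. Let $\Phi_\lambda$ be uniformly Lipschitz $C^1$ maps with $D\Phi_\lambda\to I$ locally uniformly. Suppose that $g_\lambda\to\id$ and $\lambda^{-5}(g_\lambda-h_\lambda)\to w$ in $L_2(\gamma)$. Then
\[
\lambda^{-5}(\Phi_\lambda\circ g_\lambda-\Phi_\lambda\circ h_\lambda)\to w\quad\text{in }L_2(\gamma).
\]
Indeed, the average of $D\Phi_\lambda$ over the segment from $h_\lambda$ to $g_\lambda$ is bounded and tends to $I$ in probability.

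First take $(\Phi_\lambda,g_\lambda,h_\lambda)=(F_\lambda',U_\lambda',\id)$. Since $F_\lambda'=B_\lambda'\circ U_\lambda'$, we get $\lambda^{-5}(F_\lambda'-B_\lambda')\circ U_\lambda'\to w$. Also $w\circ U_\lambda'\to w$ in $L_2(\gamma)$, because it converges in probability and has the same norm as $w$. As $U_\lambda'$ preserves $\gamma$, it follows that $\lambda^{-5}(F_\lambda'-B_\lambda')\to w$. By \eqref{eq:bad} and \eqref{eq:eta},
\[
\lambda^{-5}(F_\lambda-B_\lambda)\to w\quad\text{in }L_2(\gamma).
\]
Since $\sigma_T\to1$, this proves the first and third limits.

Next take $(\Phi_\lambda,g_\lambda,h_\lambda)=(F_\lambda^{-1},F_\lambda,B_\lambda)$. The hypothesis on $D\Phi_\lambda$ follows from Lemma~\ref{lem:flow}(a) and $|F_\lambda^{-1}(y)-y|\le|y-F_\lambda(y)|$. We get $\lambda^{-5}(\id-F_\lambda^{-1}\circ B_\lambda)\to w$. The left side has norm $\lambda^{-5}\Delta^{\to}(\lambda)$, which proves the second limit. \qed

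\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

The upper bounds follow from \eqref{eq:main}, since $\min\{t^2,t^{10}\}\le t^q$ for $2\le q\le10$, and $\|X\|_{10}\le\|X\|_q$ for $q\ge10$. For the lower bounds it suffices to treat $\Delta_T^{\to}$. Appending zero coordinates to $X$ does not change the gaps. For $q\ge10$, apply Theorem~\ref{thm:exact} to $X_\triangle/2$. It remains to treat $q<10$ in $\R^3$.

\emph{Step 1: a planar flow that is not a gradient.} Apply \eqref{eq:Omega} to $X_\triangle$, for which $\Omega\not\equiv0$ and the truncation is eventually void. We can then fix a small multiple $V$ of $X_\triangle$, with $|V|\le1$, whose flow at $r=1$ has a non-symmetric Jacobian somewhere. The same is true of the inverse $G$ of that flow. So there is a smooth divergence-free field $\zeta$, compactly supported in a disc $\mathcal D$, with $\int\langle G,\zeta\rangle\,dy\ne0$. Gradients are orthogonal to $\zeta$. Hence, for some $c_0>0$,
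\begin{equation}\label{eq:nograd}
\|G-\nabla h\|_{L_2(\mathcal D,dy)}\ge c_0\qquad\text{for all locally Lipschitz }h:\R^2\to\R .
\end{equation}

\emph{Step 2: a rare distant copy.} Let $\delta$ be small and $L=\log(1/\delta)$. Let $\Xi\in\R^2\times\R$ equal $0$ with probability $1-\delta$, and $(V,L)$ with probability $\delta$. In this step, $F_r$, $\mu_r$ and $u_r$ are built from $\Xi$. At $y=(\bar y,y_3)$ the velocity is $\pi_r(y)\,(m_r^V(\bar y),L)$. Here $m_r^V$ is the velocity for $V$, and $\pi_r$ is the posterior probability of $\Xi\ne0$. By Jensen's inequality,
\[
\frac{\pi_r}{1-\pi_r}=\frac\delta{1-\delta}\,e^{rLy_3-r^2L^2/2}\,\E e^{r\langle V,\bar y\rangle-r^2|V|^2/2}
\ge e^{-L+rLy_3-r^2L^2/2-1/2}\qquad(r\le1).
\]

Follow a trajectory backward from a point of $\mathcal D\times[L,L+1]$ at $r=1$. Its third velocity component is at most $L$, so $y_3(r)\ge rL$. For $r\ge2/\sqrt L$ the odds above are then at least $e^{L-1/2}$. Along the trajectory, therefore,
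\[
\int_0^1(1-\pi_r)\,dr\le\frac2{\sqrt L}+e^{1/2-L}.
\]
For $r\le1$, the field $m_r^V$ is bounded by $1$ and is $1$-Lipschitz. By Gr\"onwall's inequality, the first two components of $F_1^{-1}(y)$ differ from $G(\bar y)$ by $o(1)$ as $\delta\to0$, uniformly on the cylinder $\mathcal D\times[L,L+1]$.

On almost every slice $\{y_3=\text{const}\}$, the first two components of $\nabla u_1$ are the gradient of a finite convex function of $\bar y$. On the cylinder, the density of $\mu_1$ is at least a fixed multiple of $\delta$. We apply \eqref{eq:nograd} on each slice and integrate. For all small $\delta$, this gives
\[
\|F_1^{-1}-\nabla u_1\|_{L_2(\mu_1)}\ge c\sqrt\delta
\]
with an absolute constant $c>0$.

\emph{Step 3: scaling.} Take $x_0=\Xi/\lambda$ and $\delta=\bigl(\lambda/(4q\log(1/\lambda))\bigr)^q$. As $\lambda\to0$, we have $L\sim q\log(1/\lambda)$, and
\[
\|X\|_q\le2\delta^{1/q}(L+1)/\lambda\to\tfrac12 .
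\]
So this law is admissible for small $\lambda$. By Step 2, $\Delta_T^{\to}\ge c\sqrt\delta$, which is the stated lower bound. \qed

\end{document}
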